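\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\parent}{\operatorname{par}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Hubs}{\mathcal{H}}
\newcommand{\low}{\overline{\Delta}}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}
\newcommand{\PGD}{P_{\mathrm{GD}}}
\newcommand{\eps}{\varepsilon}

\title{Sampling Colorings on $G(n,d/n)$ without Block Dynamics}
\author{Claude}
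\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Schiller's theorem on Glauber dynamics for proper
$q$-colorings of $G(n,d/n)$. For fixed $0<\eps\le1/2$ and sufficiently large
fixed $d$, with probability $1-o(1)$ over the graph, the dynamics mixes in
$n^{2+O(\log q/d^{2\eps})}$ steps for every $q\ge d+d^{1/2+\eps}$. For large
fixed $d$, the same proof gives polynomial mixing with probability $1-o(1)$
for every fixed $q\ge d+C\sqrt{d\log d}$, where $C$ is an absolute constant.

We apply the Bochner method to a single-site chain in which vertices close to
high-degree vertices are updated faster. A recursion on trees supplies the
rates. This one recursion replaces both the analysis of block dynamics and its
comparison with Glauber dynamics.
\end{abstract}

\section{Introduction}

Glauber dynamics is the simplest Markov chain for sampling a uniform proper
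$q$-coloring of a graph. It repeatedly picks a uniform vertex and gives it a
uniform color among those its neighbors do not use. General mixing results,
from Jerrum's~\cite{Jer95} to the recent theorem of Boban et
al.~\cite{BCF26}, need more colors than the maximum degree. In the random graph
$G(n,d/n)$ with $d$ fixed, the maximum degree grows with $n$, and the aim is to
make do with a number of colors close to the average degree $d$.

Mossel and Sly~\cite{MS10} proved polynomial mixing with $q$ depending only on
$d$. The requirement was lowered to $O(d)$ by Efthymiou~\cite{Eft14} and to
about $1.763d$ by Efthymiou, Hayes, \v{S}tefankovi\v{c}, and
Vigoda~\cite{EHSV18}. For large $d$, Li and Yang~\cite{LY26} then reached
$(1+\eps)d$, and Schiller~\cite{Sch26} independently reached $d+d^{1/2+\eps}$,
with an almost quadratic mixing time when $q=O(d)$. Galanis and
Zhang~\cite{GZ26} can sample with as few as $d/\log d$ colors, but their
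algorithm is of a different kind and yields no bound for Glauber dynamics.

Schiller's proof develops a Bochner inequality for block dynamics and then
compares that chain with Glauber dynamics. In this work, we show that the
passage through block dynamics can be avoided.

\subsection{Main result}

Let $\tmix(\delta)$ be the number of steps after which Glauber dynamics, from
every proper initial coloring, is within total variation distance $\delta$ of
the uniform distribution.

\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $C$ with the following property. Fix $d\ge C$ and
$b$ with $C\sqrt{d\log d}\le b\le d$. With probability $1-o(1)$ over
$G\sim G(n,d/n)$, for all integers $q\ge d+2b$ and all $0<\delta<1$, Glauber
dynamics for proper $q$-colorings of $G$ satisfies
\[
  \tmix(\delta)\le n^{2+\zeta}\bigl(1+\log(1/\delta)\bigr),
  \qquad \zeta\coloneqq\frac{Cd\log q}{b^2}.
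\]
\end{theorem}

The choice $b=\frac12d^{1/2+\eps}$ gives the following.

\begin{corollary}\label{cor:main}
Fix $0<\eps\le1/2$ and $d$ sufficiently large in terms of $\eps$. With
probability $1-o(1)$, the bound of Theorem~\ref{thm:main} holds for all integers
$q\ge d+d^{1/2+\eps}$ and all $0<\delta<1$, with $\zeta=4C\log q/d^{2\eps}$.
\end{corollary}

This contains \cite[Theorem~1.1]{Sch26}, which is stated for the same range of
$q$ with $\zeta=C_\eps\log q/d^{\eps}$. Apart from textbook facts, the only
result we use without proof is a published eigenvalue bound for sparse random
graphs~\cite{LLV17}, on which \cite{Sch26} relies as well.

\subsection{Technical overview}

\paragraph{The Bochner method.}
Let $H_v$ be the positive generator that performs each legal recoloring of $v$
at rate one. An irreducible reversible generator $L$ has spectral gap at least
$\kappa$ if $\|Lf\|^2\ge\kappa\langle f,Lf\rangle$ for all $f$. For
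$L=\sum_vH_v$, Haqi~\cite{Haq26} bounds the cross terms of $\|Lf\|^2$ from below
by a quadratic form in the adjacency matrix. Among the low-degree vertices of
$G(n,d/n)$, this form loses $O(\sqrt d)$, while the diagonal terms gain the
number $a\gg\sqrt d$ of colors that are always available. Both estimates fail
at vertices of high degree.

\paragraph{Changing the rates.}
We enclose those vertices in a region $U$ with tree-like components and
consider $L=\sum_vw_vH_v$. Call a vertex of $U$ with a neighbor outside $U$ a
\emph{port}. Suppose that $w_v=1$ at the ports and outside $U$, and that
$L_U=\sum_{v\in U}w_vH_v$ has gap $\Omega(a)$ under every coloring of the
exterior. Then we simply \emph{do not expand} the term $\|L_Uf\|^2$, which is
already at least $\Omega(a)\langle f,L_Uf\rangle$. Every remaining edge joins
two low-degree vertices of rate one, so Haqi's argument applies to it
unchanged. Hence $L$ has a gap, and returning to Glauber dynamics costs a factor
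$q\max_vw_v$.

\paragraph{Finding the rates and the region.}
Decomposing the variance along a rooted tree produces suitable rates, by a
recursion that runs from the root to the leaves. A low-degree vertex damps the
rate by a factor $4/a$, and a high-degree vertex $v$ amplifies it by
$q^{O(\deg(v)/d)}$. So $O(\deg(v)/d)$ low-degree vertices make up for $v$, and
we call this number the \emph{cost} of $v$. We let $U$ be the union of all
connected sets whose cost is at least their size. Then the rates have returned
to one at the ports. Two first-moment bounds show that $U$ is tree-like and that
no rate is too large.

\subsection{Comparison to previous work}

The closest work is \cite{Sch26}. From it we take the overall plan of combining
Haqi's inequality with buffered blocks, the notion of a port, and the eigenvalue
bound for the edges that are not inside a block. Treating a connected set of
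hubs as a unit, and freeing a small palette for it, are also ideas of that
paper. We do not need its port projections and approximate completion of
squares, its block elimination and covariance analysis, its coupling of sweeps,
or its analysis of elementary paths and merging of blocks. On the other hand, we
prove nothing about block dynamics, or about the other spin systems covered by
its expanded version. The proof of Li and Yang~\cite{LY26} goes through coupling
independence and entropy factorization, which play no role here.

The discrete Bochner method is due to Boudou, Caputo, Dai Pra, and
Posta~\cite{BCDP06}, and G\"obel et al.~\cite{GJM26} combined it with the
smallest adjacency eigenvalue. Placing high degrees and short cycles deep inside
blocks goes back to \cite{MS10,Eft14,EHSV18}; our heavy sets are a variant of
the breakpoints of \cite{Eft14,EHSV18}. The variance recursion is an
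inhomogeneous form of an argument of Martinelli, Sinclair, and
Weitz~\cite{MSW04}. Vertex-dependent rates on trees appear in \cite{DHP20}, and
the negative correlation used in Lemma~\ref{lem:onelevel} is familiar from graph
coloring, see e.g.\ \cite{Mol19}.

\subsection{AI disclosure}

The proof and the text were produced by an AI model and have not been refereed.

\section{Preliminaries}

\subsection{Graphs}

Let $G=(V,E)$ have $n$ vertices and adjacency matrix $A_G$. Degrees refer to
$G$ unless stated otherwise. A nonempty set $F\subseteq V$ is \emph{connected}
if $G[F]$ is. Two sets are \emph{separated} if they are disjoint and no edge
joins them. A graph is \emph{$k$-degenerate} if each of its nonempty subgraphs
has minimum degree at most $k$. The following fact is standard,
cf.~\cite{DFFV06}.

\begin{lemma}[Connectivity]\label{lem:connect}
Give each vertex of a $k$-degenerate graph a list of at least $k+2$ colors. Then
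proper list colorings exist, and any two are joined by a sequence of
single-vertex recolorings.
\end{lemma}
\begin{proof}
Delete a vertex $v$ of degree at most $k$ and use induction. Every coloring of
the smaller graph extends to $v$. Every recoloring sequence extends too: when a
neighbor is about to take the color of $v$, first move $v$ to a color used by
neither $v$ nor its neighbors. At the end, give $v$ its target color.
\end{proof}

\subsection{Colorings and conditional measures}

Let $\mu$ be uniform on the set $\Omega$ of proper $q$-colorings of $G$.
Expectations, inner products, and norms of functions refer to $\mu$. For
$\Lambda\subseteq V$, let $P_\Lambda f=\EE[f\mid\sigma_{V\setminus\Lambda}]$, and
write $P_v=P_{\{v\}}$. These are orthogonal projections, and
$P_{\Lambda'}P_\Lambda=P_\Lambda P_{\Lambda'}=P_{\Lambda'}$ when
$\Lambda\subseteq\Lambda'$. If $\Lambda$ is the union of pairwise separated sets
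$\Lambda_i$, their colorings are independent given $\sigma_{V\setminus\Lambda}$.
The $P_{\Lambda_i}$ then commute and have product $P_\Lambda$, so
\begin{equation}\label{eq:tensor}
  \|f-P_\Lambda f\|^2\le\sum_i\|f-P_{\Lambda_i}f\|^2 .
\end{equation}

\subsection{Generators and spectral gaps}

A color is \emph{available} at $v$ if no neighbor of $v$ uses it. Let
$a_v=a_v(\sigma)\in[1,q]$ count these colors. Put
$\nabla^cf(v)=f(\sigma_{v\leftarrow c})-f(\sigma)$ if $c$ is available at $v$,
and $\nabla^cf(v)=0$ otherwise. Define
\begin{align*}
  H_vf&\coloneqq a_v(f-P_vf)=-\sum_c\nabla^cf(v),\\
  \En_v(f)&\coloneqq\langle f,H_vf\rangle=\EE\bigl[a_v(f-P_vf)^2\bigr]
     =\frac12\sum_c\EE\bigl[\nabla^cf(v)^2\bigr],
\end{align*}
and $\En_\Lambda=\sum_{v\in\Lambda}\En_v$. Each $H_v$ is self-adjoint and
positive semidefinite. If $\{v\}$ and $\Lambda$ are separated, then $H_v$
commutes with $P_\Lambda$, and hence
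\begin{equation}\label{eq:contract}
  \En_v(P_\Lambda f)\le\En_v(f).
\end{equation}
We write $\gap(L)$ for the largest $\gamma$ such that
$\langle f,Lf\rangle\ge\gamma\Var(f)$ for all $f$. The transition matrix of
Glauber dynamics is $\PGD=\frac1n\sum_vP_v$.

\section{Spectral gap for weighted dynamics}\label{sec:gap}

In this section, we construct the rates and prove the spectral gap on any graph
with a valid block partition. Section~\ref{sec:blocks} verifies validity for
$G(n,d/n)$. From now on, $d,b,q$ are as in Theorem~\ref{thm:main}, the constant
$C$ is sufficiently large, and
\[
  \low\coloneqq d+b\le2d,\qquad a\coloneqq q-\low,\qquad
  \beta\coloneqq\frac{b^2}{d}\ge C^2\log d,\qquad
  m\coloneqq\frac{2000\log n}{\beta}.
\]
We take $n$ so large that $m\ge3$. We have $a\ge b$ and
$a/q\ge b/(d+2b)\ge b/(3d)$, so $a^2\ge\beta q/3$. In particular,
$a\ge C\sqrt d$ and $a\ge8\sqrt q$.

\subsection{Block partition}

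Call a cycle \emph{short} if its length is at most $6m$. A \emph{hub} is a
vertex that has degree greater than $\low$ or lies on a short cycle. Let $\Hubs$
be the set of hubs, so that $a_v\ge a$ for $v\notin\Hubs$. For $F\subseteq V$,
define
\[
  \cost(F)\coloneqq\sum_{v\in F\cap\Hubs}24\lceil\deg(v)/d\rceil .
\]
A connected set $F$ is \emph{heavy} if $\cost(F)\ge|F|$. Let $U$ be the union of
all heavy sets, and let $S=V\setminus U$. The components of $G[U]$ are the
\emph{blocks}. The vertices of $U$ with a neighbor in $S$ are the \emph{ports},
and $U_\partial$ is the set of ports. A hub is heavy both on its own and
together with any one neighbor. Thus every hub lies in $U$, and no hub is a
port. None of these notions depends on $q$.

\begin{definition}[Valid block partition]\label{def:valid}
The partition is \emph{valid} if the following hold, where $C_1$ is the absolute
constant from Lemma~\ref{lem:eigen}.
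\begin{enumerate}[label=\textup{(V\arabic*)},leftmargin=*]
  \setlength{\itemsep}{0cm}
  \item\label{V1} Each block contains at most one cycle, and all vertices of
    that cycle are hubs.
  \item\label{V2} $\cost(F)\le|F|/4+300m$ for every connected set $F$.
  \item\label{V3} $z^\top A_Gz\ge-C_1\sqrt d\,\|z\|_2^2$ for every
    $z\in\mathbb R^V$ supported on vertices of degree at most $2d$.
\end{enumerate}
\end{definition}

\begin{theorem}[Spectral gap for weighted dynamics]\label{thm:gap}
If the partition is valid, then $\Omega\neq\varnothing$ and there are rates
$1\le w_v\le q^{50m+1}$ such that $L=\sum_{v\in V}w_vH_v$ has $\gap(L)\ge1$.
\end{theorem}

Assume validity for the rest of the section. By \ref{V1}, $G[U]$ is
$2$-degenerate, and therefore $G$ is $\lfloor\low\rfloor$-degenerate.
Lemma~\ref{lem:connect} shows that $\Omega\ne\varnothing$ and that, for any
positive rates, the kernel of $L$ consists of the constants.

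Split $U$ into \emph{cells} of two kinds: the components of $G[\Hubs]$, called
\emph{clusters}, and the single vertices of $U\setminus\Hubs$. By \ref{V1},
every cycle of $G[U]$ lies inside a cluster. Contracting the cells thus turns
$G[U]$ into a forest without parallel edges. Root each of its trees arbitrarily.
For a cell $x$, let $\parent(x)$ be its parent, let $T_x\subseteq U$ be the
union of $x$ and its descendants, and put $T_x^-=T_x\setminus x$. The sets $T_y$
for the children $y$ of $x$ are pairwise separated, and exactly one edge joins
each of them to $x$.

\subsection{A one-level estimate}

For a cell $x$, put $D_x=\sum_{v\in x}\deg(v)$ and
\[
  \theta_x\coloneqq
  \begin{cases}
    4/a&\text{if $x$ is a single non-hub vertex},\\
    3q^{2|x|+D_x/d}&\text{if $x$ is a cluster}.
  \end{cases}
\]
The cost was chosen so that
\begin{equation}\label{eq:theta}
  \theta_x\le\tfrac12\,q^{\cost(x)/6-|x|/2}.
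\end{equation}
For a non-hub, this is the inequality $a\ge8\sqrt q$. For a cluster, it follows
from $\cost(x)/6\ge3|x|+D_x/d$ and $q\ge36$.

\begin{lemma}[One-level estimate]\label{lem:onelevel}
For every cell $x$ and every $g:\Omega\to\mathbb R$,
\[
  \|P_{T_x^-}g-P_{T_x}g\|^2
    \le\theta_x\bigl(\En_x(g)+\|g-P_{T_x^-}g\|^2\bigr).
\]
\end{lemma}
\begin{proof}
It suffices to prove the inequality conditionally on each feasible coloring of
$V\setminus T_x$. Fix one, and let all expectations, norms, and energies be
conditional on it. Write $\xi$ for the coloring of $x$ and $\eta$ for the
coloring of $T_x^-$. We may assume $\EE g=0$. With $\varphi=\EE[g\mid\xi]$ and
$h=g-\varphi$, the claim becomes
\begin{equation}\label{eq:goal}
  \|\varphi\|^2\le\theta_x\bigl(\En_x(g)+\|h\|^2\bigr).
\end{equation}
Let $\nu$ be the law that $\eta$ would have if $x$ were deleted from the graph.
Let $u_1,\dots,u_N$ be the neighbors of $x$ in $T_x^-$, one in each child. Under
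$\nu$ their colors are independent, and we denote their laws by $p_1,\dots,p_N$.

\paragraph{Case 1: $x=\{v\}$ with $v\notin\Hubs$.}
Let $X_c=X_c(\eta)$ indicate that $c$ is available at $v$. The pair $(c,\eta)$
has probability $\nu(\eta)X_c(\eta)/Z$, where $Z=\EE_\nu a_v$. If a fixed
neighbor of $v$ uses $c$, then $X_c=0$. For any two other colors $c\ne c'$,
\[
  \EE_\nu[X_cX_{c'}]=\prod_i\bigl(1-p_i(c)-p_i(c')\bigr)
     \le\prod_i\bigl(1-p_i(c)\bigr)\bigl(1-p_i(c')\bigr)
     =\EE_\nu X_c\,\EE_\nu X_{c'} .
\]
Hence $\Var_\nu(\sum_c\psi(c)X_c)\le\sum_c\psi(c)^2\,\EE_\nu X_c$ for every
$\psi\ge0$. Set $\varphi=0$ on colors of probability zero, and let
$Y=\sum_c\varphi(c)X_c$. Applying the last bound to the positive and negative
parts of $\varphi$ gives
\[
  \Var_\nu(Y)\le2\sum_c\varphi(c)^2\,\EE_\nu X_c=2Z\|\varphi\|^2 .
\]
Since $\EE_\nu Y=Z\,\EE\varphi=0$ and $P_v\varphi=Y/a_v$, we obtain
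\[
  \|P_v\varphi\|^2=\frac1Z\,\EE_\nu\Bigl[\frac{Y^2}{a_v}\Bigr]
     \le\frac2a\|\varphi\|^2 .
\]
We also have $\|g-P_vg\|^2\le\En_v(g)/a$. Therefore
\[
  \|\varphi\|^2=\langle\varphi,g\rangle
   =\langle\varphi,g-P_vg\rangle+\langle P_v\varphi,g\rangle
   \le\|\varphi\|\Bigl(\sqrt{\En_v(g)/a}
         +\sqrt{2/a}\,\bigl(\|\varphi\|+\|h\|\bigr)\Bigr).
\]
Rearranging and using Cauchy--Schwarz yields
$(1-\sqrt{2/a})^2\|\varphi\|^2\le\frac3a(\En_v(g)+\|h\|^2)$. As $a$ is large,
this implies \eqref{eq:goal}.

\paragraph{Case 2: $x$ is a cluster.}
No hub is a port, and the cells adjacent to a cluster are single non-hub
vertices. So the only neighbors of $x$ are $u_1,\dots,u_N$ and its parent, if it
has one. Moreover, $p_i(c)\le1/a$ for all $i$ and $c$, because $u_i$ always has
at least $a$ available colors.

By averaging, there is a set $\mathcal P$ of five colors with
$\sum_ip_i(\mathcal P)\le5N/q\le5D_x/d$. Let $\mathcal A$ be the event that no
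$u_i$ uses a color in $\mathcal P$. Given $\xi$, the colors of the $u_i$ are
independent, and the law at $u_i$ is $p_i$ conditioned to avoid one color. It
gives $\mathcal P$ mass at most $2p_i(\mathcal P)\le10/a\le1/2$. Since
$1-t\ge4^{-t}$ on $[0,1/2]$ and $q\ge4^{10}$, every feasible $\xi$ satisfies
\begin{equation}\label{eq:clear}
  \PP(\mathcal A\mid\xi)\ge4^{-10D_x/d}\ge q^{-D_x/d}.
\end{equation}

Choose four colors in $\mathcal P$ that differ from the color of the parent, and
fix a proper coloring $\xi^*$ of the $2$-degenerate graph $G[x]$ with these
colors. Given $\eta\in\mathcal A$, the coloring $\xi$ is uniform on a set
$\Omega_\eta$ of list colorings of $G[x]$, and every list contains the four
chosen colors. Thus $\xi^*\in\Omega_\eta$. By Lemma~\ref{lem:connect}, each
$\xi\in\Omega_\eta$ is joined to $\xi^*$ by a self-avoiding sequence of fewer
than $|\Omega_\eta|\le q^{|x|}$ recolorings. Write
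\[
  \varphi(\xi)-\varphi(\xi^*)
    =\bigl(g(\xi,\eta)-g(\xi^*,\eta)\bigr)-h(\xi,\eta)+h(\xi^*,\eta),
\]
and apply Cauchy--Schwarz along that sequence. With $\xi'\sim\xi''$ ranging over
the unordered pairs in $\Omega_\eta$ that differ at one vertex, we get
\begin{align*}
  \bigl(\varphi(\xi)-\varphi(\xi^*)\bigr)^2
   &\le3q^{|x|}\sum_{\xi'\sim\xi''}\bigl(g(\xi',\eta)-g(\xi'',\eta)\bigr)^2
        +3\sum_{\xi'\in\Omega_\eta}h(\xi',\eta)^2\\
   &\le3q^{2|x|}\,\EE\Bigl[\frac12\sum_{v\in x}\sum_c\nabla^cg(v)^2+h^2
        \Bigm|\eta\Bigr].
\end{align*}
Multiply by $\mathbf 1_{\mathcal A}$ and take expectations. The right side
becomes at most $3q^{2|x|}(\En_x(g)+\|h\|^2)$. By \eqref{eq:clear} and
$\EE\varphi=0$, the left side becomes at least $q^{-D_x/d}\|\varphi\|^2$. This
proves \eqref{eq:goal}.
\end{proof}

\subsection{Choosing the rates}

Summing the one-level estimate over the forest gives a Poincar\'e inequality on
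$U$. What matters is that its coefficients are small at the ports.

\begin{lemma}[Weighted Poincar\'e inequality within blocks]\label{lem:rates}
There are rates $1\le w_v\le q^{50m+1}$ for $v\in U$, equal to $1$ at every
port, such that $L_U=\sum_{v\in U}w_vH_v$ satisfies
\[
  \frac a8\,\|f-P_Uf\|^2\le\langle f,L_Uf\rangle\qquad\text{for every }f.
\]
\end{lemma}
\begin{proof}
Put $M_x=\|P_{T_x^-}f-P_{T_x}f\|^2$, and let $y$ range over the children of $x$.
By orthogonality and \eqref{eq:tensor},
\[
  \|f-P_{T_x}f\|^2=M_x+\|f-P_{T_x^-}f\|^2\le M_x+\sum_y\|f-P_{T_y}f\|^2 .
\]
Applying \eqref{eq:tensor} to the blocks and iterating gives
$\|f-P_Uf\|^2\le\sum_xM_x$.

Now apply Lemma~\ref{lem:onelevel} to $g=P_\Lambda f$, where
$\Lambda=\bigcup_yT_y^-$. Its left side equals $M_x$, since
$\Lambda\subseteq T_x^-$. The sets $x$ and $\Lambda$ are separated, so
$\En_x(g)\le\En_x(f)$ by \eqref{eq:contract}. Furthermore,
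$g-P_{T_y}g=P_{\Lambda\setminus T_y}(P_{T_y^-}f-P_{T_y}f)$ has squared norm at
most $M_y$, so $\|g-P_{T_x^-}g\|^2\le\sum_yM_y$ by \eqref{eq:tensor}. Hence
\begin{equation}\label{eq:recursion}
  M_x\le\theta_x\Bigl(\En_x(f)+\sum_yM_y\Bigr).
\end{equation}
Define $W_x=\theta_x(1+W_{\parent(x)})$, where $W_{\parent(x)}=0$ if $x$ is a
root. Multiply \eqref{eq:recursion} by $1+W_{\parent(x)}$ and sum over all cells.
The term $\sum_xW_{\parent(x)}M_x$ occurs on both sides and cancels, leaving
\[
  \|f-P_Uf\|^2\le\sum_xM_x\le\sum_xW_x\En_x(f).
\]
So the asserted inequality holds with $w_v=\max\{1,aW_x/8\}$ for $v\in x$.

It remains to bound these rates. Let $x=x_1,x_2,\dots$ be the cells on the path
from $x$ to its root, and let $F_j=x_1\cup\dots\cup x_j$, which is connected. By
\eqref{eq:theta},
\begin{equation}\label{eq:W}
  W_x=\sum_{j\ge1}\theta_{x_1}\cdots\theta_{x_j}
     \le\sum_{j\ge1}2^{-j}q^{\cost(F_j)/6-|F_j|/2}.
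\end{equation}
Now \ref{V2} gives $W_x\le q^{50m}$, and so $w_v\le q^{50m+1}$.

Finally, let $\rho$ be a port with a neighbor $s\in S$. If $\rho$ has a parent
$x$, then each $F_j\cup\{\rho,s\}$ is connected. It is not heavy, because
$s\notin U$. Thus $\cost(F_j)<|F_j|+2\le3|F_j|$, and \eqref{eq:W} gives
$W_x\le1$. Whether or not $\rho$ has a parent, we conclude that
$W_\rho\le2\theta_\rho=8/a$, that is, $w_\rho=1$.
\end{proof}

\subsection{Assembling the Bochner inequality}

The cross terms are handled by the following form of \cite[Lemma~4]{Haq26},
whose proof we recall.

\begin{lemma}[Haqi]\label{lem:squares}
For distinct $u,v\in V$ and every $f$,
\[
  \langle H_uf,H_vf\rangle\ge
    (A_G)_{uv}\sum_c\EE\bigl[\nabla^cf(u)\,\nabla^cf(v)\bigr].
\]
\end{lemma}
\begin{proof}
The left side is $\sum_{c,c'}\EE[\nabla^cf(u)\nabla^{c'}f(v)]$. The right side
collects the terms in which $u,v$ are adjacent and $c=c'$. In every other
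nonzero term, the two recolorings can also be made together, so they span a
square of four proper colorings. Each such square contributes one term from each
of its corners. If $f_{00},f_{10},f_{01},f_{11}$ are the values of $f$ at the
corners, these four terms add up to
$(f_{00}-f_{10}-f_{01}+f_{11})^2/|\Omega|\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Take the rates from Lemma~\ref{lem:rates} on $U$, and $w_s=1$ for $s\in S$. Let
$A_\partial$ be the adjacency matrix of the edges that meet $S$. Both endpoints
of such an edge lie in $S\cup U_\partial$ and have rate one. Expand
$L=L_U+\sum_{s\in S}H_s$, keeping $\|L_Uf\|^2$ intact, and apply
Lemma~\ref{lem:squares} to all pairs of vertices that are not both in $U$:
\begin{equation}\label{eq:bochner}
  \|Lf\|^2\ge\|L_Uf\|^2+\sum_{s\in S}\|H_sf\|^2
     +\sum_c\EE\bigl[(\nabla^cf)^\top A_\partial(\nabla^cf)\bigr].
\end{equation}
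Since $L_UP_U=0$, Lemma~\ref{lem:rates} gives
\[
  \langle f,L_Uf\rangle^2=\langle f-P_Uf,L_Uf\rangle^2
     \le\frac8a\,\langle f,L_Uf\rangle\,\|L_Uf\|^2 ,
\]
so $\|L_Uf\|^2\ge\frac a8\langle f,L_Uf\rangle$. Also
$\|H_sf\|^2=\EE[a_s^2(f-P_sf)^2]\ge a\,\En_s(f)$. The first two terms on the
right of \eqref{eq:bochner} therefore total at least
$\frac a8\langle f,Lf\rangle$.

For the last term, let $z$ be supported on $S\cup U_\partial$, and let $z'$ be
its restriction to $U_\partial$, extended by zero. Then
$z^\top A_\partial z=z^\top A_Gz-z'^\top A_Gz'$. Ports are not hubs, so by
\ref{V1} the graph $G[U_\partial]$ is a forest of maximum degree at most $2d$.
Root it, and sum $2z_uz_v\le\sqrt{2d}\,z_u^2+z_v^2/\sqrt{2d}$ over its edges,
with $v$ the parent of $u$. This gives $z'^\top A_Gz'\le3\sqrt d\,\|z\|_2^2$.
Together with \ref{V3}, we get
$z^\top A_\partial z\ge-(C_1+3)\sqrt d\,\|z\|_2^2$. The same bound holds for all
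$z\in\mathbb R^V$, since the other rows and columns of $A_\partial$ vanish.
Finally, $\sum_c\EE\|\nabla^cf\|_2^2=2\En_V(f)\le2\langle f,Lf\rangle$. Hence
\[
  \|Lf\|^2\ge\Bigl(\frac a8-2(C_1+3)\sqrt d\Bigr)\langle f,Lf\rangle
     \ge\langle f,Lf\rangle,
\]
because $a\ge C\sqrt d$. Every nonzero eigenvalue of $L$ is thus at least $1$,
and its kernel consists of the constants.
\end{proof}

\section{Blocks and heavy sets in $G(n,d/n)$}\label{sec:blocks}

In this section, we prove that the assumptions of Section~\ref{sec:gap} hold in
the random graph.

\begin{theorem}[Valid block partition]\label{thm:valid}
With probability $1-o(1)$, the block partition of $G\sim G(n,d/n)$ is valid.
\end{theorem}

\subsection{Random-graph estimates}

\begin{lemma}[Smallest eigenvalue]\label{lem:eigen}
There is an absolute constant $C_1$ for which \ref{V3} holds with probability
$1-o(1)$.
\end{lemma}
\begin{proof}
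We use the following case of \cite[Theorem~1.1]{LLV17}, which extends a result
of Feige and Ofek~\cite{FO05}. With probability at least $1-1/n$, if deleting
all edges at some set of at most $10n/d$ vertices leaves a graph of maximum
degree at most $2d$, then the adjacency matrix $A'$ of that graph satisfies
$\|A'-\EE A_G\|\le C'\sqrt d$. Here $C'$ is an absolute constant.

The number of vertices of degree above $2d$ has mean at most $n/d$ by
Chebyshev's inequality, and variance $O(dn)$ by the Efron--Stein inequality. So
with probability $1-o(1)$ we may apply the result to these vertices. For $z$ as
in \ref{V3} we have $z^\top A_Gz=z^\top A'z$, and $\EE A_G\succeq-(d/n)I$.
\end{proof}

The other two estimates are first-moment bounds. By Cayley's formula, the
expected number of $k$-vertex trees contained in $G$ is
\begin{equation}\label{eq:trees}
  \binom nkk^{k-2}(d/n)^{k-1}\le n(\mathrm ed)^k .
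\end{equation}

\begin{lemma}[Cost of high degrees]\label{lem:degrees}
With probability $1-o(1)$, every connected set $F$ satisfies
\[
  \cost\bigl(\{v\in F:\deg(v)>\low\}\bigr)\le|F|/8+m .
\]
\end{lemma}
\begin{proof}
Let $t=b/(4d)\le1/4$ and $Y_Z=t\sum_{v\in Z}(\deg(v)-d-b/2)$. Fix a tree $T$ on
$k$ vertices and a set $Z\subseteq V(T)$, and condition on $T\subseteq G$. The
edges of $T$ contribute at most $2k$ to the degree sum of $Z$. Every other pair
$e$ independently contributes $|e\cap Z|$ with probability $d/n$, and
$\sum_e|e\cap Z|\le n|Z|$. Since $\mathrm e^{tj}-1\le j(t+2t^2)$ for
$j\in\{0,1,2\}$, and $2t^2d=tb/2$,
\[
  \EE[\mathrm e^{Y_Z}\mid T\subseteq G]
    \le\exp\bigl(2tk+d|Z|(t+2t^2)-t|Z|(d+b/2)\bigr)\le\mathrm e^k .
\]
By Markov's inequality and \eqref{eq:trees}, the probability that
$Y_Z>2\log n+2k\log d$ for some such pair $(T,Z)$ with $T\subseteq G$ is at most
\[
  \sum_{k\ge1}n(\mathrm ed)^k\,2^k\mathrm e^k\,n^{-2}d^{-2k}=o(1).
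\]
Suppose there is no such pair. Let $T$ be a spanning tree of $G[F]$, and let $Z$
be the set in the statement. Each $v\in Z$ has
$\deg(v)-d-b/2\ge b\deg(v)/(4d)$ and cost at most $48\deg(v)/d$. Therefore
\[
  \cost(Z)\le\frac{768}{\beta}\,Y_Z
    \le\frac{1536}{\beta}\bigl(\log n+|F|\log d\bigr)\le m+|F|/8 .\qedhere
\]
\end{proof}

\begin{lemma}[Small subgraphs]\label{lem:cycles}
With probability $1-o(1)$, every connected subgraph with at most
$r\coloneqq\log n/(4\log d)$ vertices contains at most one cycle.
\end{lemma}
\begin{proof}
A counterexample contains a spanning tree and two further edges. By
\eqref{eq:trees}, the expected number of these configurations is at most
$\sum_{k\le r}n(\mathrm ed)^kk^4(d/n)^2\le r^5d^2n^{-1/2}$.
\end{proof}

\subsection{From heavy sets to blocks}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Assume the conclusions of the three lemmas, the first of which is \ref{V3}. As
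$C$ is large, we have $r\ge10^4m$.

\paragraph{The cost bound.}
By Lemma~\ref{lem:cycles}, distinct short cycles are at distance greater than
$r/2$. Suppose that a connected set $F$ meets $j\ge2$ of them, and pick a vertex
of $F$ on each. The balls of radius $r/4$ around these vertices are disjoint.
Each contains at least $r/4$ vertices of $F$, because $F$ is connected and
leaves the ball. So every connected $F$ meets at most $1+4|F|/r$ short cycles. A
hub of degree at most $\low$ lies on a short cycle and has cost at most $48$.
The total cost of such hubs in $F$ is thus at most
\[
  48\cdot6m\,(1+4|F|/r)\le288m+|F|/8 .
\]
Adding the bound of Lemma~\ref{lem:degrees} proves \ref{V2}.

\paragraph{The diameter of a block.}
Let $u,v$ lie in a block $B$. Covering a path from $u$ to $v$ in $B$ by heavy
sets, we find heavy sets $F_1,\dots,F_k$ such that $u\in F_1$, $v\in F_k$, and
every $F_i\cup F_{i+1}$ is connected. Choose such a sequence with $k$ minimal.
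Then nonconsecutive sets are disjoint, so no vertex lies in more than two of
them. Their union $F$ is a connected subset of $B$ containing $u$ and $v$, and
\begin{equation}\label{eq:chain}
  |F|\le\sum_i|F_i|\le\sum_i\cost(F_i)\le2\cost(F).
\end{equation}
With \ref{V2}, this gives $|F|\le1200m$. Hence $G[B]$ has diameter less than
$1200m$.

\paragraph{Cycles in a block.}
Suppose that $G[B]$ has two edges outside a breadth-first spanning tree. These
edges and the tree paths from their endpoints to the root form a connected
subgraph with at least two cycles and at most $4800m+1\le r$ vertices. This
contradicts Lemma~\ref{lem:cycles}, so $B$ contains at most one cycle.

Suppose that $B$ contains a cycle that is not short. Every short cycle is a
heavy set and hence lies within a single block, so $B$ meets no short cycle. All
hubs of $B$ then have degree above $\low$. Now \eqref{eq:chain} and
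Lemma~\ref{lem:degrees} give $|F|\le|F|/4+2m$, so $G[B]$ has diameter at most
$3m-1$. But a graph of diameter $D$ that contains a cycle contains one of length
at most $2D+1$. The unique cycle of $B$ is therefore short, a contradiction.
This proves \ref{V1}.
\end{proof}

\section{Comparing weighted dynamics to Glauber dynamics}

The two chains make the same moves, so comparing them only requires comparing
their rates.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:valid}, the block partition is valid with probability
$1-o(1)$. This event depends on neither $q$ nor $\delta$. Let $L$ be given by
Theorem~\ref{thm:gap}. Since $a_v\le q$, every $f$ satisfies
\[
  \Var(f)\le\langle f,Lf\rangle\le q^{50m+2}\sum_v\|f-P_vf\|^2
     =nq^{50m+2}\,\langle f,(I-\PGD)f\rangle .
\]
Thus $\gamma\coloneqq\gap(I-\PGD)\ge n^{-1}q^{-50m-2}$. The matrix $\PGD$ is
positive semidefinite and $|\Omega|\le q^n$. By the standard spectral bound, the
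total variation distance after $t$ steps is at most $q^{n/2}\mathrm e^{-\gamma t}$
from every initial coloring. Consequently,
\[
  \tmix(\delta)\le
    \Bigl\lceil\gamma^{-1}\Bigl(\frac n2\log q+\log\frac1\delta\Bigr)\Bigr\rceil
    \le n^2q^{50m+3}\bigl(1+\log(1/\delta)\bigr).
\]
As $m\ge3$, we have $q^{50m+3}\le q^{51m}=n^{102000\,d\log q/b^2}\le n^{\zeta}$.
\end{proof}

\end{document}
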